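\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aTW}{a^{\mathrm{TW}}}
\newcommand{\bTW}{b^{\mathrm{TW}}}

\title{The Tracy--Widom Test on the Number of Biclusters\\ without Consistent Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bicluster is a submatrix of a data matrix whose entries share a mean and a variance. Watanabe and Suzuki proposed to test the number $K$ of disjoint biclusters by the largest singular value of the standardized residual matrix. They proved a Tracy--Widom limit on the assumption that the biclusters are located without error, and left open whether any algorithm achieves this. We show that exact localization can be impossible, and we remove the assumption without changing the statistic. For a matrix with sides of order $m$, bounded and separated means, and biclusters with at least polylogarithmic sides, we give a deterministic polynomial-time localization algorithm under which the null distribution converges at the rate $m^{-1/3+\epsilon}$. The exponent $1/3$ is optimal. A second algorithm, based on exhaustive search, covers polynomially growing $K$. For bounded means, we also lower the group size that guarantees full power from $m^{3/2+\epsilon}$ entries to a constant multiple of $m$.
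\end{abstract}

\section{Introduction}

In a relational data matrix $A\in\mathbb{R}^{n\times p}$, such as a table of genes against experimental conditions, a set of rows often behaves alike on a set of columns. Such a submatrix is called a \textit{bicluster}. Most methods for locating biclusters take their number $K$ as an input, so a test of a hypothetical number $K_0$ is useful.

Watanabe and Suzuki \cite{WS} gave such a test for \textit{disjoint} biclusters, which may share rows or columns but not entries. One locates $K_0$ biclusters, standardizes the entries within each estimated group, and rescales the largest squared singular value to obtain a statistic $T$. Let $n$ and $p$ be of order $m$. Their main result \cite[Theorem 3.1]{WS} is that $T$ has the Tracy--Widom limit $TW_1$ when $K=K_0$. It assumes that the biclusters and the background form $O(m^{1/42-\epsilon})$ submatrices with sides $\Omega(m^{8/21})$. It also assumes that the localization is \textit{consistent}, meaning that it is exactly right with probability tending to one. They point out that no consistent algorithm is known for their model. They also pose the rate of convergence as an open problem, and note that it calls for an analysis of $T$ under incorrect localization.

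\paragraph{Tests on the number of groups.}
Tracy--Widom tests based on residuals were developed for stochastic block models in \cite{BS,Lei} and for grids of row and column clusters in \cite{WSgrid}. These papers also rely on knowing the groups or recovering them exactly. The effect of plugging in estimated block parameters was recently re-examined in \cite{HCZ}. Tests based on the leading eigenvalues of the data matrix \cite{DY,Wu} need no clustering. However, they concern the rank of the mean matrix, which does not determine $K$: any number of biclusters on the same rows gives rank at most two.

\paragraph{Localization of several submatrices.}
Recovery guarantees are available for biclusters that share no rows or columns \cite{CLR,CX}, for grid structures \cite{FP,OAA}, and for submatrices with elevated means in Gaussian noise \cite{DHB}. We know of none for the model of \cite{WS}, in which the means, the variances and the identity of the background are all unknown. We borrow two devices from the literature on recovery. Enumerating a few seed vertices to gain a constant factor over a spectral method is due to Alon, Krivelevich and Sudakov \cite{AKS}. Classifying a row by an estimate computed without it is used, for example, in \cite{GMZZ}.

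\paragraph{Results on random matrices.}
For a noise matrix with known means and variances, Schnelli and Xu \cite{SX} proved convergence to $TW_1$ at the rate $m^{-1/3+\epsilon}$. Ma \cite{Ma} obtained $m^{-2/3}$ for Gaussian noise with modified constants. Small deterministic perturbations of fixed rank are known to move the extreme eigenvalues very little \cite{BGM,KY}. We need more than this, because a missed bicluster is also divided by the wrong standard deviation. The resulting perturbation has high rank and depends on the noise.

\medskip
This paper improves the results of \cite{WS} in three ways.
\begin{itemize}
\item \textbf{The consistency assumption is removed.} We construct localization algorithms under which $T$ has the $TW_1$ limit throughout the range of \cite[Theorem 3.1]{WS}, and for much smaller biclusters (Theorem \ref{th:null}). For bounded means the algorithm runs in polynomial time. We do not proceed by verifying consistency, which can be unattainable (Sect.~\ref{sec:exact}). Instead we show that $T$ tolerates a squared error of order $m$ in the fitted mean matrix.
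\item \textbf{The rate of convergence is determined.} For bounded means it is $m^{-1/3+\epsilon}$, and the exponent cannot be improved (Proposition \ref{pr:rate}).
\item \textbf{Smaller groups are detected.} For bounded means, groups of $Cm$ entries give full power (Theorem \ref{th:alt}), whereas \cite[Theorem 3.2]{WS} needs $m^{3/2+\epsilon}$.
\end{itemize}

Sect.~\ref{sec:setting} gives the model, and Sect.~\ref{sec:statistic} treats the null and alternative cases. Sect.~\ref{sec:limits} contains examples that show the limits of what can be proved. Sects.~\ref{sec:discussion} and \ref{sec:conclusion} discuss and summarize the results. The perturbation bound and the two algorithms are in the appendices.

\section{Problem setting and statistical model}
\label{sec:setting}

A \textit{structure} is a collection of pairwise disjoint submatrices, its biclusters, together with the set of remaining entries, its background. The biclusters and the background are its \textit{groups}. We ignore empty groups and identify structures that give the same partition of the entries.

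The true structure $g$ has biclusters $I_k\times J_k$, $k=1,\dots,K$, and a nonempty background with label $0$. Write $g_{ij}$ for the label of entry $(i,j)$. The observed matrix is
\begin{align}
A=P+W,\qquad W=\sigma\circ Z,\qquad P_{ij}=b_{g_{ij}},\qquad \sigma_{ij}=s_{g_{ij}},
\end{align}
where $\circ$ is the entrywise product and the $Z_{ij}$ are independent with mean zero and variance one. They need not be identically distributed. We test $K=K_0$, the \textit{realizable} case, against $K>K_0$, the \textit{unrealizable} case.

For a structure $h$, let $X^h$ be the matrix obtained by averaging $X$ over each group of $h$. The map $X\mapsto X^h$ is an orthogonal projection. The \textit{misfit} of $h$ is
\begin{align}
\E(h)=\fro{P-P^h}^2 .
\end{align}

\paragraph{Notations.}
We write $\op{\cdot}$, $\fro{\cdot}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability at most $m^{-D}$ for every fixed $D$ and all large $m$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le m^{\epsilon}Y$ w.o.p.\ for every $\epsilon>0$. These statements are uniform in their deterministic parameters, so polynomially many of them may be combined. The letter $C$ denotes constants that may change between occurrences.

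Let $F_1$ be the distribution function of $TW_1$, and put
\begin{align}
\aTW=(\sqrt n+\sqrt p)^2,\quad \bTW=(\sqrt n+\sqrt p)\big(n^{-1/2}+p^{-1/2}\big)^{1/3},\quad
\lambda_1=\op{Z}^2,\quad T^*=\frac{\lambda_1-\aTW}{\bTW}.
\end{align}

\paragraph{Assumptions.}
The following two conditions are in force throughout.
\begin{itemize}
\item[(A1)] The ratios $n/m$ and $p/m$ converge to positive constants as $m\to\infty$.
\item[(A2)] There are positive constants $\vartheta,s_-,s_+,\delta$ such that $\Pr(|Z_{ij}|>x)\le\vartheta^{-1}\exp(-x^\vartheta)$ for $x>1$, $s_-\le s_k\le s_+$ for all $k$, and $|b_k-b_{k'}|\ge\delta$ for $k\ne k'$.
\end{itemize}
Each of our two algorithms needs \textit{one} of the next two conditions.
\begin{itemize}
\item[(A3)] There is a constant $B$ with $|b_k|\le B$ for all $k$, so that $K\le 2B/\delta$. Every bicluster has at least $(\log m)^{3+4/\vartheta}$ rows and at least as many columns.
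\item[(A4)] There are a constant $\gamma>0$ and a number $q=q_m\ge\max\{K+1,\max_k|b_k|,m^\gamma\}$ such that every entry lies in a submatrix that is contained in one group and has both sides at least $q^{10}$.
\end{itemize}
In (A3) the lower bound on the number of columns is again $(\log m)^{3+4/\vartheta}$, and nothing is required of the shape of the background. The algorithms may use $q$ and the constants above.

Conditions (A1) and (A2) are assumed in \cite{WS}. Assumption (ii) there also bounds the differences between bicluster means by $O(1)$ and the means by $O(K)$. Together with the separation of the means, this forces $K=O(1)$, so the assumptions of \cite[Theorem 3.1]{WS} as printed imply (A3). If the bound on the differences is dropped so that $K$ can grow, they imply (A4) with $q=m^{1/42}$.

\paragraph{Known results.}
The following facts hold for any matrix $Z$ with independent standardized entries whose moments of each order are uniformly bounded.
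\begin{itemize}
\item[(F1)] \cite[Theorem 1.2]{SX}. For fixed $x_0\in\mathbb{R}$ and $\epsilon>0$, and for large $m$,
$\sup_{x\ge x_0}|\Pr(T^*\le x)-F_1(x)|\le m^{-1/3+\epsilon}$.
\item[(F2)] \cite[Theorems 2.4 and 2.10]{BEKYY}, rescaled. We have $|\lambda_1-\aTW|\prec m^{1/3}$. Let $M$ be $Z^\top Z$ or $ZZ^\top$, and let $z=\aTW+\mathrm{i}m^{1/3}$. There is a deterministic $\mu\in\mathbb{C}$ with $|\mu|\le C/m$ and $|\operatorname{Im}\mu|\le Cm^{-4/3}$ such that, for deterministic real unit vectors $u,v$,
\[
|u^\top(z-M)^{-1}v-\mu\,u^\top v|\prec m^{-4/3}.
\]
\item[(F3)] \cite[Lemma 3.1]{BEKYY}. If $\xi$ is a vector of distinct entries of $Z$, and $u$ and $\Sigma$ are deterministic, then $|u^\top\xi|\prec\|u\|$ and $|\xi^\top\Sigma\xi-\operatorname{tr}\Sigma|\prec\fro{\Sigma}$.
\end{itemize}
We also use a consequence of (F2).
\begin{itemize}
\item[(F4)] Let $d$ be of order $m$, and let $X$ have at most $d$ rows and $d$ columns. If its entries are independent and centered, with bounded moments and variances at most a constant $v^2$, then $\op{X}\le3v\sqrt d$ w.o.p.
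\end{itemize}
To see this, pad $X$ with zeros to size $d\times d$. Choose an independent centered Gaussian matrix $Y$ with independent entries such that every entry of $X\pm Y$ has variance $v^2$. Then apply (F2) to both $X+Y$ and $X-Y$.

\section{The test statistic without consistent localization}
\label{sec:statistic}

Let $h$ be a structure with groups $\mathcal{J}_l$ of sizes $N_l$, where $l=0$ is the background. Let $\hat b_l$ be the average of $A$ over $\mathcal{J}_l$, and let $\hat s_l^2=N_l^{-1}\sum_{\mathcal{J}_l}(A_{ij}-\hat b_l)^2$. The statistic of \cite{WS} is
\begin{align}
T(h)=\frac{\op{\hat Z(h)}^2-\aTW}{\bTW},\qquad \hat Z(h)_{ij}=\frac{A_{ij}-\hat b_l}{\hat s_l}\quad\text{for }(i,j)\in\mathcal{J}_l,
\end{align}
where we set $0/0=0$. Given an estimate $\hat g$ with at most $K_0$ biclusters, the test rejects when $T(\hat g)$ is at least the upper $\alpha$ quantile of $TW_1$.

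In the proofs, $E_l$ is the indicator matrix of $\mathcal{J}_l$ and $\bar b_l$ is the average of $P$ over $\mathcal{J}_l$. We also put $\E_l=\sum_{\mathcal{J}_l}(P_{ij}-\bar b_l)^2$, so that $\E(h)=\sum_l\E_l$. If $h$ has at most $K$ biclusters, then $E_l$ has rank one for $l\ge1$, and $E_0$ has rank at most $K+1$.

Algorithm 1 in Appendix \ref{ap:poly} and Algorithm 2 in Appendix \ref{ap:exh} each return a list of structures with at most $K_0$ biclusters. We let $\hat g^{(1)}$ and $\hat g^{(2)}$ minimize $\fro{A-A^h}^2$ over the respective lists.

\begin{theorem}[Realizable case]
\label{th:null}
Assume (A1), (A2) and $K=K_0$. Fix $x_0\in\mathbb{R}$ and $\epsilon>0$, and put
\[
\Delta(\hat g)=\sup_{x\ge x_0}\big|\Pr(T(\hat g)\le x)-F_1(x)\big|.
\]
There is a constant $c_*>0$, depending only on the constants in (A1) and (A2), such that the following hold for large $m$.
\begin{itemize}
\item[(a)] Under (A3), the estimate $\hat g^{(1)}$ is computed in polynomial time and $\Delta(\hat g^{(1)})\le m^{-1/3+\epsilon}$.
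\item[(b)] Under (A4), $\Delta(\hat g^{(2)})\le(K+1)^2m^{-1/3+\epsilon}$.
\item[(c)] Let $\mathcal{G}$ be a deterministic family of $m^{O(1)}$ structures, each with at most $K$ biclusters and misfit at most $c_*m$. Then every estimate $\hat g$ satisfies
\[
\Delta(\hat g)\le\Pr(\hat g\notin\mathcal{G})+(K+1)^2m^{-1/3+\epsilon}.
\]
\end{itemize}
\end{theorem}

Condition (A4) implies $K=O(m^{1/10})$, so $T$ converges in law to $TW_1$ in both (a) and (b). Part (c) with $\mathcal{G}=\{g\}$ contains \cite[Theorem 3.1]{WS}, with no condition on the sizes of the groups.

\begin{proof}
We use three lemmas. The first compares the residual matrix of a slightly wrong structure with $Z$. The other two describe the output of the algorithms.

\begin{lemma}
\label{lm:perturb}
There is a constant $c_*>0$, depending only on the constants in (A1) and (A2), with the following property. Fix $\epsilon>0$ and suppose that $L=(K+1)^2m^\epsilon\le m^{1/3}$. Then, uniformly over deterministic structures $h$ with at most $K$ biclusters and $\E(h)\le c_*m$,
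\[
\big|\op{\hat Z(h)}^2-\lambda_1\big|\le L\qquad\text{w.o.p.}
\]
\end{lemma}
\begin{proof}
See Appendix \ref{ap:perturb}.
\end{proof}

\begin{lemma}
\label{lm:poly}
Assume (A3) and $K=K_0$, and fix $c>0$. If the parameter $r$ of Algorithm 1 is a large enough constant, there is a deterministic family $\mathcal{G}_0$ of bounded size such that w.o.p.\ the returned list is contained in $\mathcal{G}_0$ and has a member with misfit at most $cm$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:poly}.
\end{proof}

\begin{lemma}
\label{lm:exh}
Assume (A4) and $K=K_0$. There is a deterministic family $\mathcal{G}_0$ of at most $K+1$ structures, containing $g$, that Algorithm 2 returns w.o.p.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:exh}.
\end{proof}

We begin with (c). Let $L=(K+1)^2m^{\epsilon/2}$. If $L>m^{1/3}$, the claimed bound exceeds one. Otherwise Lemma \ref{lm:perturb} and a union bound give
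\[
\max_{h\in\mathcal{G}}|T(h)-T^*|\le L/\bTW\le CLm^{-1/3}\le C\qquad\text{w.o.p.}
\]
Apply (F1) with $x_0-C$ and $\epsilon/2$. Since $F_1$ has a bounded density, (c) follows.

For (a), fix $r$ by Lemma \ref{lm:poly} with $c=c_*/2$. For (b), use Lemma \ref{lm:exh}. In both cases, w.o.p.\ the list lies in $\mathcal{G}_0$ and has a member with misfit at most $c_*m/2$. By (F3), each $h\in\mathcal{G}_0$ satisfies
\begin{align*}
\fro{A-A^h}^2-\fro{W}^2&=\E(h)+2\langle W,P-P^h\rangle-\fro{W^h}^2\\
&=\E(h)+O_\prec\big(\sqrt{\E(h)}+K+1\big).
\end{align*}
Hence the minimizer has misfit at most $c_*m$ w.o.p. We conclude by applying (c), with $\epsilon/2$ in place of $\epsilon$, to $\mathcal{G}=\{h\in\mathcal{G}_0:\E(h)\le c_*m\}$.
\end{proof}

The next theorem holds for all structures simultaneously, so it applies to every localization algorithm.

\begin{theorem}[Unrealizable case]
\label{th:alt}
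Assume (A1) and (A2). Put $\kappa=K+1$ and $R=1+\max_k|b_k-b_0|$. There are constants $c',C'>0$ such that w.o.p.\ every structure $h$ with at most $K$ biclusters and $\E(h)\ge C'R^2\kappa^5m$ satisfies
\begin{align}
T(h)\ge\frac{c'\,\E(h)}{R^2\kappa^5m^{1/3}}\ge c'C'm^{2/3}.
\end{align}
Moreover, if $K>K_0$ and at least $K_0+2$ true groups have $N_*$ or more entries each, then $\E(h)\ge\delta^2N_*/4$ for every $h$ with at most $K_0$ biclusters.
\end{theorem}

\begin{proof}
By (F4), w.o.p.\ both $\op{W}$ and $\op{W\circ W-\sigma\circ\sigma}$ are at most $C\sqrt m$. We argue deterministically on this event. Choose a group $l$ of $h$ with $\E_l\ge\E(h)/\kappa$.

The matrix $(P-\hat b_l\one\one^\top)\circ E_l$ has rank at most $\kappa^2$ and squared Frobenius norm at least $\E_l$. For every matrix $X$ we have $\op{X\circ E_l}\le\kappa\op{X}$, because $X\circ E_l$ is either a submatrix of $X$ or $X$ minus at most $K$ submatrices. Therefore, if $C'$ is large,
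\[
\op{(A-\hat b_l\one\one^\top)\circ E_l}\ge\sqrt{\E(h)/\kappa^3}-C\kappa\sqrt m\ge\tfrac12\sqrt{\E(h)/\kappa^3}.
\]
In particular $\hat s_l>0$.

Next, $N_l\ge\E_l/R^2\ge\kappa m$ and $\|E_l\|_*\le\sqrt{\kappa N_l}$. Hence
\[
\sum_{\mathcal{J}_l}W_{ij}^2\le s_+^2N_l+C\sqrt{\kappa mN_l}\le CN_l,\qquad
\hat s_l^2\le\frac1{N_l}\sum_{\mathcal{J}_l}(A_{ij}-b_0)^2\le CR^2.
\]
It follows that
\[
\op{\hat Z(h)}^2\ge\kappa^{-2}\op{\hat Z(h)\circ E_l}^2\ge\frac{\E(h)}{CR^2\kappa^5}.
\]
For large $C'$ the right side is at least $2\aTW$. This proves the first claim.

For the second claim, $P^h$ takes at most $K_0+1$ values. Each value is at distance less than $\delta/2$ from at most one $b_k$. So on one of the $K_0+2$ groups we have $|P_{ij}-P^h_{ij}|\ge\delta/2$ everywhere.
\end{proof}

Under (A3), both $R$ and $\kappa$ are bounded. Theorem \ref{th:alt} then shows that the tolerance $c_*m$ in Theorem \ref{th:null}(c) has the right order. The two theorems also describe the sequential estimate $\hat K$, the first of $K_0=0,1,2,\dots$ accepted by the test with $\hat g^{(1)}$. If (A3) holds and every true group has at least $Cm$ entries, with $C$ large enough, then
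\begin{align}
\Pr(\hat K=K)=1-\alpha+O(m^{-1/3+\epsilon}).
\end{align}

\section{Examples on the limits of the results}
\label{sec:limits}

\subsection{The impossibility of consistent localization}
\label{sec:exact}

\begin{proposition}
There are two sequences of Gaussian models with $K=3$, satisfying (A1)--(A4), such that no estimate is consistent for both. In each, the biclusters have sides of order $m$, and the background can be divided into four submatrices with sides of order $m$.
\end{proposition}

\begin{proof}
Let $i=\lfloor n/2\rfloor$ and $j=\lfloor p/2\rfloor$. The submatrices
\[
U=\{1,\dots,i\}\times\{1,\dots,j\},\qquad U'=\{i,\dots,n\}\times\{j,\dots,p\}
\]
meet only in $(i,j)$. The complement of their union consists of two submatrices. In both models these are biclusters with means $2$ and $3$, and all variances are one.

In the first model, $U'$ is a bicluster with mean $1$, and $U\setminus\{(i,j)\}$ is the background with mean $0$. In the second, $U$ is a bicluster with mean $0$, and $U'\setminus\{(i,j)\}$ is the background with mean $1$. The two partitions differ, but the two laws differ only in entry $(i,j)$. Their total variation distance is thus a constant $v<1$. The probabilities of exact recovery in the two models sum to at most $1+v$, so they cannot both tend to one.

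Finally, split $\{1,\dots,i-1\}$ into halves $I',I''$ and $\{1,\dots,j-1\}$ into halves $J',J''$. The first background is the disjoint union of
\[
I'\times(J'\cup\{j\}),\quad I''\times(J''\cup\{j\}),\quad(I''\cup\{i\})\times J',\quad(I'\cup\{i\})\times J''.
\]
The second is divided in the same way.
\end{proof}

There is also a computational obstacle, which concerns whole biclusters. Take a uniformly random binary $m\times m$ matrix, and set a random $k\times k$ submatrix to one, where $k=\lceil m^\beta\rceil$ and $\beta<1/2$. The planted biclique conjecture (see \cite{FGRVX}) asserts that no polynomial-time algorithm detects this change with vanishing error.

Adding independent standard Gaussian noise turns this matrix into an instance of our model with $K=1$. For $\beta\ge8/21$ it satisfies all the other assumptions of \cite[Theorem 3.1]{WS}. A consistent algorithm would find the biclique, so under the conjecture none runs in polynomial time. Theorem \ref{th:null}(a) nevertheless applies. Under the same conjecture, the example shows that no polynomial-time test separates $K=0$ from $K=1$ with vanishing error for all biclusters of $m^{1-\epsilon}$ entries. In this sense the exponent of the size $Cm$ in Sect.~\ref{sec:statistic} is optimal.

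\subsection{The optimality of the convergence rate}

\begin{proposition}
\label{pr:rate}
Let $K=K_0=0$ and let the noise be Gaussian. Suppose that $n\ne p$ and that $\min\{n,p\}$ is even. Then for each $x_0$ there is $c>0$ such that $\Delta(g)\ge cm^{-1/3}$ for large $m$.
\end{proposition}

\begin{proof}
We may take $A=Z$. Then $\hat s_0\hat Z=Z-\hat b_0\one\one^\top$. Put $M=m^{1/3}\hat b_0\one\one^\top$, so that $\op{M}\prec m^{1/3}$. By Lemma \ref{lm:three}(a) and (\ref{eq:criterion}) in Appendix \ref{ap:perturb}, for every small $\epsilon>0$ the convex function $f(x)=\op{Z+xM}^2-\lambda_1$ satisfies $f(\pm1)\le m^\epsilon$ w.o.p. Since $f(0)=0$, this gives $|f(-m^{-1/3})|\prec m^{-1/3}$. In other words, $\hat s_0^2\op{\hat Z}^2=\lambda_1+O_\prec(m^{-1/3})$. Using $|\hat s_0^2-1|\prec1/m$ and (F2), we obtain
\[
T^*=T(g)+\xi+O_\prec(m^{-2/3}),\qquad \xi=\aTW(\hat s_0^2-1)/\bTW .
\]

For a Gaussian sample, $\hat s_0$ is independent of $\hat Z$, so $\xi$ is independent of $T(g)$. Also $|\xi|\prec m^{-1/3}$, and $\mathbb{E}\xi$ and $\mathbb{E}\xi^2$ are $O(m^{-2/3})$. Let $x=x_0+1$. Conditioning on $\xi$ and expanding $F_1(x-\xi)$ to second order gives
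\[
|\Pr(T^*\le x)-F_1(x)|\le\Delta(g)+O(m^{-2/3+\epsilon}).
\]

By \cite[Theorem 1]{Ma}, the Tracy--Widom approximation to $\lambda_1$ has error $O(m^{-2/3})$ on every half-line bounded below when $n,p$ are replaced by $n-\frac12,p-\frac12$ in $\aTW$ and $\bTW$. This replacement lowers $\aTW$ by $\aTW/(2\sqrt{np})+O(1/m)$ and multiplies $\bTW$ by $1+O(1/m)$. Hence
\[
\Pr(T^*\le x)-F_1(x)=\frac{\aTW}{2\bTW\sqrt{np}}F_1'(x)+O(m^{-2/3}).
\]
The first term is of order $m^{-1/3}$, because $F_1'(x)>0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem \ref{th:null}(a) holds because two ranges overlap. Biclusters with fewer than $\theta m$ entries can be left in the background when the constant $\theta$ is small. Biclusters with at least $\theta m$ entries can be found in polynomial time for every constant $\theta$.

The results have several limitations. The exponent in the running time of Algorithm 1 depends on the constants in (A1)--(A3) and is large, so we do not propose it as a practical method. Algorithm 2 is not polynomial, and we do not know a polynomial-time algorithm under (A4). The simulated annealing method of \cite{WS} is covered only if it meets the condition of Theorem \ref{th:null}(c), which we have not shown. We have not optimized the powers of $K+1$, and we keep the assumption of \cite{WS} that the means are separated by a constant.

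\section{Conclusion}
\label{sec:conclusion}

The Tracy--Widom limit of the bicluster test does not require exact localization. It is enough that the estimate lies in a deterministic family of polynomial size whose members have misfit at most $c_*m$. We constructed such estimates under the remaining assumptions of \cite{WS}. For bounded means this gives a polynomial-time test with level $\alpha+O(m^{-1/3+\epsilon})$ and with power tending to one when the groups have at least $Cm$ entries.

\begin{appendices}

\section{Proof of Lemma \ref{lm:perturb}}
\label{ap:perturb}

Throughout this appendix, $L=(K+1)^2m^\epsilon\le m^{1/3}$. We measure perturbations in a norm built from the resolvent of $Z$.

For an $n\times p$ matrix $M$, let $\Sy(M)=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. Its largest eigenvalue is $\op{M}$. For a positive definite matrix $\Gamma$ of size $n+p$ with diagonal blocks $\Gamma_1$ and $\Gamma_2$, define
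\[
\|M\|_\Gamma=\op{\Gamma_1^{1/2}M\Gamma_2^{1/2}}.
\]
The two column blocks of $\Gamma^{1/2}$ are $U_1\Gamma_1^{1/2}$ and $U_2\Gamma_2^{1/2}$, where $U_1$ and $U_2$ are isometries. Hence $\op{\Gamma^{1/2}\Sy(M)\Gamma^{1/2}}\le2\|M\|_\Gamma$, that is,
\begin{align}
\label{eq:order}
\pm\Sy(M)\preceq2\|M\|_\Gamma\,\Gamma^{-1}.
\end{align}

Put $\zeta=\sqrt{\lambda_1+L}$ and $G=(\zeta-\Sy(Z))^{-1}$. The diagonal blocks of $G$ are $G_1=\zeta(\zeta^2-ZZ^\top)^{-1}$ and $G_2=\zeta(\zeta^2-Z^\top Z)^{-1}$. If $\|M\|_G\le1/2$, then (\ref{eq:order}) gives $\op{Z\pm M}\le\zeta$. Convexity gives $\op{Z+M}^2+\op{Z-M}^2\ge2\lambda_1$. Therefore
\begin{align}
\label{eq:criterion}
\|M\|_G\le\tfrac12\quad\Longrightarrow\quad\big|\op{Z\pm M}^2-\lambda_1\big|\le L .
\end{align}
This implication is deterministic, so $M$ may depend on $Z$.

\begin{lemma}
\label{lm:iso}
There are bounded deterministic numbers $\rho_1,\rho_2$ such that, for $a=1,2$ and deterministic unit vectors $u,v$,
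\[
|\sqrt m\,u^\top G_av-\rho_au^\top v|\prec1/L.
\]
\end{lemma}

\begin{proof}
Take $M,z,\mu$ from (F2), and let $(\lambda_i,w_i)$ be the eigenpairs of $M$. The imaginary part of (F2) with $u=v$ gives
\[
\sum_i\frac{(w_i^\top u)^2}{|z-\lambda_i|^2}\prec m^{-5/3}.
\]
Since $|z-\zeta^2|\prec m^{1/3}$ and $\zeta^2-\lambda_i\ge L$, we have $|z-\lambda_i|\prec(m^{1/3}/L)(\zeta^2-\lambda_i)$. By the Cauchy--Schwarz inequality,
\[
\big|u^\top[(\zeta^2-M)^{-1}-(z-M)^{-1}]v\big|
\le|z-\zeta^2|\sum_i\frac{|w_i^\top u|\,|w_i^\top v|}{|z-\lambda_i|(\zeta^2-\lambda_i)}\prec\frac1{mL}.
\]
Combine this with (F2), multiply by $\zeta\sqrt m=\sqrt{m\aTW}\,(1+O_\prec(m^{-2/3}))$, and take $\rho_a=\sqrt{m\aTW}\operatorname{Re}\mu$.
\end{proof}

Fix a constant $C_1\ge1+\max\{|\rho_1|,|\rho_2|\}$. It depends only on the limits in (A1). W.o.p.\ all diagonal entries of $G$ are at most $C_1m^{-1/2}$. For a deterministic vector $u$, let $D_u$ be the diagonal matrix with diagonal $u$. Bounding the error in Lemma \ref{lm:iso} in Frobenius norm gives
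\begin{align}
\label{eq:diag}
\op{D_uG_aD_u}\prec m^{-1/2}\big(\|u\|_\infty^2+\|u\|^2/L\big).
\end{align}

The next lemma treats, in order, errors in the means, sampling errors in the variances, and variances that are wrong because of the misfit. In part (c) we choose a spectral parameter as the point where a function of the resolvent reaches a fixed value. This resembles the barrier method of \cite{BSS}.

\begin{lemma}
\label{lm:three}
The following bounds hold.
\begin{itemize}
\item[(a)] Let $\mathcal{U}\subset\mathbb{R}^n$ and $\mathcal{V}\subset\mathbb{R}^p$ be deterministic subspaces of dimension at most $(K+1)^2$. W.o.p., every $M$ with column space in $\mathcal{U}$ and row space in $\mathcal{V}$ satisfies $\|M\|_G\le C_1m^{-1/2}\op{M}$.
\item[(b)] For deterministic $\Xi$, we have $\|\Xi\circ Z\|_G\prec L^{-1/2}\|\Xi\|_*$.
\item[(c)] Fix $0<\theta\le(24C_1)^{-2}$. If $\Xi$ is deterministic, $|\Xi_{ij}|\le1$ and $\sum_{ij}|\Xi_{ij}|\le\theta m$, then $\|\Xi\circ Z\|_G\le24C_1\sqrt\theta$ w.o.p.
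\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{lm:iso} to an orthonormal basis of $\mathcal{U}$. The compression of $\sqrt m\,G_1$ to $\mathcal{U}$ has norm $|\rho_1|+O_\prec(m^{-\epsilon})$, which is at most $C_1$ w.o.p. The same holds for $G_2$ and $\mathcal{V}$.

(b) By the singular value decomposition, it suffices to treat $\Xi=uv^\top$ with unit vectors $u,v$. Then $\Xi\circ Z=D_uZD_v$. Write $u=u'+u''$, where $u'$ keeps the coordinates with $u_i^2>1/L$. There are at most $L$ of these. Split $v$ in the same way. By (\ref{eq:diag}),
\[
\op{G_1^{1/2}D_{u'}}\prec m^{-1/4},\qquad\op{G_1^{1/2}D_{u''}}\prec m^{-1/4}L^{-1/2},
\]
and likewise for $v$. Since $\op{Z}\prec\sqrt m$, the three terms containing $u''$ or $v''$ are $O_\prec(L^{-1/2})$. The term $D_{u'}ZD_{v'}$ involves a submatrix of $Z$ with at most $L^2$ entries, whose norm is $O_\prec(L)$. It contributes $O_\prec(Lm^{-1/2})$, and $Lm^{-1/2}\le L^{-1/2}$.

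(c) We first reduce to a sparse $\Xi$. The matrix $\Xi$ is a convex combination of matrices with entries in $\{0,\pm1\}$ and at most $\lceil\theta m\rceil$ nonzero entries. By Carath\'eodory's theorem, $np+1$ of them suffice. So we may assume that the support $\Omega$ of $\Xi$ has at most $2\theta m\le m$ entries.

At most $\sqrt m$ rows contain more than $\sqrt m$ entries of $\Omega$. Thus $\Omega$ splits into a part with at most $\sqrt m$ entries per row and a part with at most $\sqrt m$ entries per column. By symmetry, it suffices to prove the bound $12C_1\sqrt\theta$ when each row $i$ contains $d_i\le\sqrt m$ entries of $\Omega$.

Put $u_i=\sqrt{d_i}$, and for positive definite $\Gamma$ define
\[
\Phi(\Gamma)=\max\Big\{C_1^{-1}\sqrt m\,\max_x\Gamma_{xx},\ \ m^{(\epsilon-1)/2}\op{D_u\Gamma_1D_u}\Big\}.
\]
This function is monotone for $\preceq$ and homogeneous of degree one. By (\ref{eq:diag}), $\op{D_uG_1D_u}\prec m^{1/2-\epsilon}$. Hence $\Phi(G)\le1$ w.o.p.

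Let $Z^\circ$ be $Z$ with the entries in $\Omega$ set to zero. On $(\op{Z^\circ},\infty)$, the function $y\mapsto\Phi((y-\Sy(Z^\circ))^{-1})$ decreases continuously from $\infty$ to $0$. Let $\zeta^\circ$ be the first point at which it equals $4$, and put $\Gamma=(\zeta^\circ-\Sy(Z^\circ))^{-1}$. The matrix $\Gamma$ is independent of the entries of $Z$ in $\Omega$.

The quantity $\fro{\Gamma_1^{1/2}(\Xi\circ Z)\Gamma_2^{1/2}}^2$ is a quadratic form in those entries, with the positive semidefinite matrix
\[
\Sigma_{(i,j),(i',j')}=\Xi_{ij}\,\Xi_{i'j'}\,(\Gamma_1)_{ii'}(\Gamma_2)_{jj'}.
\]
Since $\Phi(\Gamma)=4$, we have $\operatorname{tr}\Sigma\le16C_1^2|\Omega|/m\le32C_1^2\theta$. The $\Omega\times\Omega$ matrix with entries $(\Gamma_1)_{ii'}$ has the same norm as $D_u\Gamma_1D_u$. Schur's inequality for entrywise products therefore gives
\[
\op{\Sigma}\le\op{D_u\Gamma_1D_u}\max_j(\Gamma_2)_{jj}\le16C_1m^{-\epsilon/2}.
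\]
So $\fro{\Sigma}\le Cm^{-\epsilon/4}$. Applying (F3) conditionally on $Z^\circ$, we get $\|\Xi\circ Z\|_\Gamma\le6C_1\sqrt\theta$ w.o.p. The same argument for the indicator of $\Omega$ gives $\|Z-Z^\circ\|_\Gamma\le6C_1\sqrt\theta\le1/4$. By (\ref{eq:order}),
\[
\tfrac12\Gamma^{-1}\preceq\zeta^\circ-\Sy(Z)\preceq\tfrac32\Gamma^{-1}.
\]

If $\zeta\le\zeta^\circ$, the right inequality gives $G\succeq\frac23\Gamma$. Then $\Phi(G)\ge8/3$, which is false w.o.p. Thus $\zeta>\zeta^\circ$, and the left inequality gives $G\preceq2\Gamma$. We conclude that $\|\Xi\circ Z\|_G\le2\|\Xi\circ Z\|_\Gamma\le12C_1\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:perturb}]
By (\ref{eq:criterion}), it suffices to show that $\|\hat Z-Z\|_G\le1/2$ w.o.p., where $\hat Z=\hat Z(h)$. Note that $(K+1)L^{-1/2}=m^{-\epsilon/2}$.

First consider the groups with $N_l<L$. On each of them $\sum|\hat Z_{ij}|\le N_l$, by the Cauchy--Schwarz inequality, and $\sum|Z_{ij}|\prec N_l$. A matrix with a single entry equal to one has $G$-norm at most $C_1m^{-1/2}$. So these groups contribute $O_\prec((K+1)Lm^{-1/2})$, which is $O_\prec(m^{-\epsilon/2})$.

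From now on, $l$ ranges over the groups with $N_l\ge L$. Put
\[
\bar s_l^2=\frac1{N_l}\Big(\sum_{\mathcal{J}_l}\sigma_{ij}^2+\E_l\Big)\ge s_-^2 .
\]
By (F3), $|\hat b_l-\bar b_l|\prec N_l^{-1/2}$ and $|\hat s_l^2-\bar s_l^2|\prec N_l^{-1/2}+\sqrt{\E_l}/N_l$. Since $\E_l\le N_l\bar s_l^2$, the number $\tau_l=\bar s_l/\hat s_l-1$ satisfies $|\tau_l|\prec N_l^{-1/2}$.

On these groups define $Q_{ij}=(P_{ij}-\hat b_l)/\hat s_l$ and $V_{ij}=\sigma_{ij}/\bar s_l-1$, and set both to zero elsewhere. The matrix $V$ is deterministic. The remaining part of $\hat Z-Z$ is
\begin{align}
Q+V\circ Z+\sum_l\tau_l\,(V\circ E_l)\circ Z+\sum_l\tau_l\,E_l\circ Z .
\end{align}

\textit{The first term.} The matrix $Q$ is a linear combination of the indicators of the submatrices $U\cap U'$. Here $U$ is a bicluster of $g$ or the whole matrix, and $U'$ is a bicluster of $h$ or the whole matrix. These are at most $(K+1)^2$ deterministic matrices of rank at most one. Moreover, w.o.p.,
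\[
\fro{Q}^2=\sum_l\frac{\E_l+N_l(\hat b_l-\bar b_l)^2}{\hat s_l^2}\le Cc_*m .
\]
Lemma \ref{lm:three}(a) gives $\|Q\|_G\le C\sqrt{c_*}$.

\textit{The second and third terms.} We have $|V_{ij}|\le s_+/s_-$. Given $l$, let $b_k$ be the true mean nearest to $\bar b_l$. Each entry of $\mathcal{J}_l$ outside the true group $k$ has $|P_{ij}-\bar b_l|\ge\delta/2$, so there are at most $4\E_l/\delta^2$ such entries. Hence $\sum_{\mathcal{J}_l}|\sigma_{ij}^2-s_k^2|$ and $N_l|\bar s_l^2-s_k^2|$ are both at most $C\E_l$. Since $|V_{ij}|\le|\sigma_{ij}^2-\bar s_l^2|/s_-^2$, we obtain
\[
\sum_{ij}|V_{ij}|\le C\E(h)\le Cc_*m .
\]
If $c_*$ is small, Lemma \ref{lm:three}(c) applies to $V$ and to each $V\circ E_l$, after division by $s_+/s_-$. So the second term has $G$-norm at most $C\sqrt{c_*}$ w.o.p. The third has $G$-norm $O_\prec((K+1)L^{-1/2})$.

\textit{The fourth term.} By Lemma \ref{lm:three}(b), its $G$-norm is
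\[
O_\prec\Big(L^{-1/2}\sum_lN_l^{-1/2}\|E_l\|_*\Big)=O_\prec\big(L^{-1/2}(K+\sqrt{K+1})\big).
\]

Altogether, $\|\hat Z-Z\|_G\le C\sqrt{c_*}+O_\prec(m^{-\epsilon/2})$, where $C$ depends only on the constants in (A1) and (A2). A small enough $c_*$ completes the proof.
\end{proof}

\section{A polynomial-time localization algorithm and proof of Lemma \ref{lm:poly}}
\label{ap:poly}

Let $\ell=(\log m)^{2+4/\vartheta}$. Let $\mathbb{B}$ be the set of multiples of $\delta/4$ in $[-B-\delta,B+\delta]$, and let $r$ be a fixed positive integer.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item For each pair of distinct rows $i,i'$, delete both rows and build a list $\mathcal{L}_{ii'}$ of column sets from the remaining matrix as follows.
\begin{enumerate}
\item For each set $S$ of $r$ rows and each $\beta\in\mathbb{B}$, let $J(S,\beta)$ be the set of columns whose average over $S$ is within $\delta/2$ of $\beta$. For each set $S'$ of $r$ columns, define the row set $I(S',\beta)$ in the same way.
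\item For each $(S,S',\beta)$, take the submatrix with rows $I(S',\beta)\setminus S$ and columns $J(S,\beta)\setminus S'$. Let $\check P$ be its singular value decomposition truncated at rank $K_0+1$. For each row $a$ of $\check P$, form the set $\{j:|\check P_{aj}-\beta|\le\delta/2\}$.
\item Let $\mathcal{L}_{ii'}$ consist of the sets from (b) and their intersections with each column set from (a). Discard the sets with fewer than $\ell$ elements.
\end{enumerate}
\item Link $i$ and $i'$ if $\big||J|^{-1}\sum_{j\in J}(A_{ij}-A_{i'j})\big|\le\delta/4$ for every $J\in\mathcal{L}_{ii'}$. The connected components are the \textit{row cells}.
\item Obtain the \textit{column cells} by applying Steps 1 and 2 to $A^\top$.
\item If there are more than $2^{K_0}$ row cells or column cells, return only the structure with no bicluster. Otherwise return all structures with at most $K_0$ biclusters whose row and column sets are unions of cells.
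\end{enumerate}
Each list has $O(m^{3r+1})$ members, and Step 4 returns a bounded number of structures. The algorithm uses $m^{O(r)}$ arithmetic operations and singular value decompositions.

\begin{proof}[Proof of Lemma \ref{lm:poly}]
The case $K=0$ is trivial, so let $K\ge1$. Then $\delta\le2B$. The constants $C$ below do not depend on $r$.

Two rows are in the same \textit{class} if they belong to the same sets among $I_1,\dots,I_K$. There are at most $2^K$ classes, and the rows of $P$ within a class are equal. Define column classes likewise. Let $\mathcal{G}_0$ be the family of structures with at most $K$ biclusters whose row and column sets are unions of classes. This family is deterministic and has bounded size.

Put $\theta=\min\{1,c/(4KB^2)\}$, and call bicluster $k$ \textit{large} if $|I_k||J_k|\ge\theta m$. The structure that keeps only the large biclusters has misfit at most $4KB^2\theta m\le cm$. By the symmetry between rows and columns, it suffices to prove that w.o.p.\ the following two statements hold.
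\begin{itemize}
\item[(I)] Rows in the same class are linked.
\item[(II)] If bicluster $k$ is large, $i\in I_k$ and $i'\notin I_k$, then $i$ and $i'$ are not linked.
\end{itemize}
Indeed, (I) makes each cell a union of classes, and (II) makes the row set of each large bicluster a union of cells.

\textit{Noise in the deleted rows.} The list $\mathcal{L}_{ii'}$ is independent of rows $i$ and $i'$. By (A2), w.o.p.\ all $|Z_{ij}|\le(\log m)^{2/\vartheta}$, and truncation at this level changes the means by $O(m^{-D})$ for every $D$. By Hoeffding's inequality and a union bound, w.o.p.
\begin{align}
\label{eq:noise}
\Big|\frac1{|J|}\sum_{j\in J}(W_{ij}-W_{i'j})\Big|\le\frac\delta8\qquad\text{for all }i\ne i'\text{ and }J\in\mathcal{L}_{ii'}.
\end{align}
This proves (I). For (II), fix $k,i,i'$. By (\ref{eq:noise}), it suffices to find a set in $\mathcal{L}_{ii'}$ on which the average of $P_{ij}-P_{i'j}$ has absolute value at least $\delta/2$.

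\textit{Seeds.} For each bicluster $k'$, fix $\beta_{k'}\in\mathbb{B}$ within $\delta/8$ of $b_{k'}$. Fix also a set $S_{k'}\subset I_{k'}\setminus\{i,i'\}$ of $r$ rows from one class, which exists for large $m$ by (A3). On these rows, column $j$ of $P$ is constant. Its value is $b_{k'}$ if $j\in J_{k'}$, and is at distance at least $\delta$ from $b_{k'}$ otherwise.

Consequently $j$ lies in the symmetric difference $J(S_{k'},\beta_{k'})\triangle J_{k'}$ only if its noise average over $S_{k'}$ exceeds $\delta/4$ in absolute value. These events are independent over $j$. By Chebyshev's inequality, each has probability at most
\[
\nu=\frac{16s_+^2}{r\delta^2}.
\]
By Hoeffding's inequality, w.o.p.\ the symmetric difference has at most $2\nu p$ columns, of which at most $2\nu|J_k|$ lie in $J_k$. In the same way, fix a set $S'\subset J_k$ of $r$ columns from one class. Apart from the deleted row $i$, w.o.p.\ $I(S',\beta_k)\triangle I_k$ has at most $2\nu n$ rows, of which at most $2\nu|I_k|$ lie in $I_k$.

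\textit{The spectral step.} Consider Step 1(b) for $(S_k,S',\beta_k)$. Both sides of the submatrix are at most
\[
d=\big\lceil|I_k|+|J_k|+2\nu(n+p)\big\rceil\le\frac{C\nu}{\theta}|I_k||J_k| .
\]
The inequality holds for large $m$, because bicluster $k$ is large and both its sides tend to infinity.

The submatrix is selected using only the rows $S_k$ and the columns $S'$, and it contains none of their entries. We may therefore apply (F4) conditionally on those entries. W.o.p.\ the noise in the submatrix has norm at most $3s_+\sqrt d$. Since $P$ has rank at most $K+1$, on this submatrix $\op{\check P-P}\le6s_+\sqrt d$. The difference has rank at most $2(K+1)$, so $\fro{\check P-P}^2\le Cd$.

Call an entry $(a,j)$ of the submatrix \textit{wrong} if the condition $|\check P_{aj}-\beta_k|\le\delta/2$ disagrees with membership in bicluster $k$. A wrong entry has $|\check P_{aj}-P_{aj}|\ge3\delta/8$, so there are at most $Cd$ of them. For small $\nu$, at least $|I_k|/2$ rows of the submatrix lie in $I_k$. One of these rows has at most $C\nu|J_k|/\theta$ wrong entries. The submatrix misses at most $2\nu|J_k|+r$ columns of $J_k$. So the set $J$ formed from this row satisfies
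\begin{align}
|J\triangle J_k|\le\xi|J_k|,\qquad\xi=C\nu/\theta .
\end{align}

\textit{Separation.} Put $\eta=\delta/(32B)\le1/16$, and choose $r$ so large that $\xi+2\nu\le\eta^2/K$. As $K\le2B/\delta$, this choice depends only on $c$ and the constants in (A1)--(A3). Row $i'$ has no entry in bicluster $k$, and there are two cases.
\begin{itemize}
\item Row $i'$ is in the background on all but at most $\eta|J_k|$ columns of $J_k$. Let $J^*=J$. Then $P_{ij}-P_{i'j}=b_k-b_0$ on all but a fraction $(\eta+\xi)/(1-\xi)\le4\eta$ of $J^*$.
\item Otherwise some bicluster $k'\ne k$ has $i'\in I_{k'}$ and $|J_k\cap J_{k'}|\ge\eta|J_k|/K$. Let $J^*=J\cap J(S_{k'},\beta_{k'})$. Then
\[
|J^*\triangle(J_k\cap J_{k'})|\le(\xi+2\nu)|J_k|\le\eta|J_k\cap J_{k'}|.
\]
So $P_{ij}-P_{i'j}=b_k-b_{k'}$ on all but a fraction $\eta/(1-\eta)\le4\eta$ of $J^*$.
\end{itemize}
In both cases $|J^*|$ is at least a constant multiple of $|J_k|$, and so exceeds $\ell$ for large $m$. Thus $J^*\in\mathcal{L}_{ii'}$. The average of $P_{ij}-P_{i'j}$ over $J^*$ has absolute value at least
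\[
(1-4\eta)\delta-8B\eta\ge\delta-16B\eta=\delta/2 .
\]
A union bound over $k,i,i'$ proves (II).
\end{proof}

\section{A localization algorithm for growing $K$ and proof of Lemma \ref{lm:exh}}
\label{ap:exh}

In this appendix $\ell=\lceil q^4\rceil$. The \textit{level} of an $\ell\times\ell$ submatrix $A_{I\times J}$ is the average $b$ of its entries. The submatrix is \textit{flat} if $\op{A_{I\times J}-b\one\one^\top}\le q\sqrt\ell$.

\paragraph{Algorithm 2.}
\begin{enumerate}
\item For each row $i$, do the following.
\begin{enumerate}
\item List the flat submatrices that avoid row $i$. Cluster their levels by joining any two that differ by at most $\delta/2$. Index the clusters in increasing order, and pick a level $\beta_k$ from each cluster $k$.
\item For each cluster $k$, find a largest column set $\tilde J_k$ with the following property: each $\ell$-element subset of it is the column set of a listed submatrix whose level is in cluster $k$.
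\item Let $\check P_{i\cdot}$ be the orthogonal projection of row $i$ of $A$ onto the span of $\one$ and the indicators of the sets $\tilde J_k$.
\item Put $i$ into $\hat I_k$ if $|\check P_{ij}-\beta_k|\le\delta/2$ for at least $q^9$ columns $j$.
\end{enumerate}
\item Obtain column sets $\hat J_k$ by applying Step 1 to $A^\top$.
\item For each cluster $k^*$, consider the submatrices $\hat I_k\times\hat J_k$ with $k\ne k^*$. If they are pairwise disjoint, include the structure that they form in the returned list.
\end{enumerate}
If the number of clusters ever differs from $K_0+1$, or if the list is empty, return only the structure with no bicluster.

\begin{proof}[Proof of Lemma \ref{lm:exh}]
Truncate the noise as in Appendix \ref{ap:poly}. For fixed unit vectors $u,v$, Hoeffding's inequality bounds the probability of $|u^\top W_{I\times J}v|>q\sqrt\ell/4$ by $2\exp(-q^2\ell/(C(\log m)^{4/\vartheta}))$. There are at most $(81np)^\ell$ choices of $I,J$ and of $u,v$ from $1/4$-nets of the unit spheres. Since $q\ge m^\gamma$, w.o.p.\ every $\ell\times\ell$ submatrix of $W$ has norm at most $q\sqrt\ell/2$. This has two consequences.
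\begin{itemize}
\item Every $\ell\times\ell$ submatrix inside one true group is flat, because subtracting the average at most doubles the norm.
\item The level $b$ of a flat submatrix is within $\delta/8$ of the mean of one of its entries. Otherwise $P_{I\times J}-b\one\one^\top$, which has rank at most $K+1\le q$, would have norm at least $\delta\ell/(8\sqrt q)>2q\sqrt\ell$. This contradicts flatness.
\end{itemize}
By (A4), the clusters therefore correspond one to one to the $K+1$ true groups, in the same way for every $i$. We label them accordingly, so that $|\beta_k-b_k|\le\delta/8$.

Let $k\ge1$. The set $J_k$ has the property in Step 1(b), so $|\tilde J_k|\ge|J_k|$. A flat submatrix with level in cluster $k$ contains an entry of bicluster $k$, so $\tilde J_k$ has fewer than $\ell$ columns outside $J_k$. Hence $|\tilde J_k\triangle J_k|<2\ell$.

Row $i$ of $P$ equals $b_0\one+\sum_{k\ge1:\,i\in I_k}(b_k-b_0)\one_{J_k}$. Its distance from the span in Step 1(c) is thus at most $2qK\sqrt{2\ell}$. This span has dimension at most $K+2$ and is independent of row $i$. By (F3), the projected noise has squared norm $O_\prec(K+2)$. Therefore $\|\check P_{i\cdot}-P_{i\cdot}\|^2\le Cq^8$ w.o.p.

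For every $k$, including $k=0$, the columns counted in Step 1(d) then differ from $\{j:g_{ij}=k\}$ in at most $Cq^8$ places. By (A4), the latter set is empty or has at least $q^{10}$ elements. So $\hat I_k$ is exactly the set of rows that meet group $k$. Likewise $\hat J_k$ is the set of columns that meet it.

These sets are deterministic, and hence so is the list in Step 3. It has at most $K+1$ members, and the choice $k^*=0$ gives $g$.
\end{proof}

\end{appendices}

\end{document}
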